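# Total positivity and faithfulness of Markov random fields on metric graphs and general spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a Markov random field of order 1 on a compact metric graph, with continuous sample paths and positive continuous finite-dimensional densities, is MTP₂ on every finite set of locations. Its conditional independences are exactly the separations in the graph. Neither Gaussianity nor moments are assumed. Conversely, for bounded fields that are continuous in probability, MTP₂ forces continuous paths. For Gaussian fields, we prove MTP₂ and faithfulness on every topological space. We also show that faithfulness fails at order 2, and that a Gaussian field of order 1 can be isotropic in the resistance metric only on trees and cycles.

## 1. Introduction

Measurements on road and river networks can be taken anywhere along the network, so their natural index set is a metric graph. A compact metric graph $\Gamma$ is obtained by gluing finitely many compact intervals, the edges, at their endpoints, the vertices. We take $\Gamma$ to be connected, and allow loops and multiple edges. A random field on $\Gamma$ is observed at finitely many points, and inference is much easier if the observed vector is a graphical model whose graph can be read off from $\Gamma$.

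Bolin, Simas and Wallin [6] proved such a result for Gaussian Markov random fields of order 1 with a continuous, strictly positive definite covariance. On a finite set that contains the vertices and leaves no multiple edges, such a field is multivariate totally positive of order two (MTP₂), and hence faithful to the subdivided graph. Their proof rests on a covariance identity along an edge, so it needs both Gaussianity and one-dimensional edges. Later work, such as [4, 7], develops particular Gaussian families.

Data such as concentrations and traffic intensities are rarely Gaussian, which leads us to ask what the link really depends on. We prove two theorems, each of which contains the main theorem of [6].

Theorem 1 removes Gaussianity. For a bounded Markov field that is continuous in probability and has positive continuous densities, MTP₂ is *equivalent* to continuity of the sample paths. Both are equivalent to strict total positivity, of all orders, of the edge interactions. Faithfulness follows for arbitrary finite sets of locations.

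Theorem 2 removes the graph. Gaussian Markov fields of order 1 are MTP₂ and faithful on every topological space. On compact spaces, the Markov property is equivalent to a single identity for the Cameron–Martin norm.

Several classical ideas enter the proofs. Karlin and McGregor [14] derived total positivity for strong Markov processes with continuous paths. For strictness and converse statements in the time-homogeneous case, see [13, 14]. We use their collision argument, but have to do without the strong Markov property and without any regularity of the densities as functions of the locations. Reweighting endpoints to obtain a Markov process comes from the theory of reciprocal processes [12], and our use of martingales for path regularity follows Kinney [17]. The passage from MTP₂ to faithfulness is due to Fallat et al. [10], and we prove a strict version of it. In the Gaussian case, we combine the Cameron–Martin approach of [5, 18] with the Beurling–Deny criterion [3]. Markov properties of fields built from a given Dirichlet form are studied in [9, 19, 20], whereas here the Dirichlet form is derived from the Markov property.

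Section 2 collects the definitions, Section 3 states the main results, and Section 4 proves them. Section 5 gives examples and answers two questions raised in [6, Section 6]. Section 6 lists open problems.

## 2. Graphical models and Markov random fields

### 2.1. Graphical models and total positivity

Let $P$ be a finite set and $p:\mathbb R^P\to(0,\infty)$. For distinct $s,t\in P$, put
$$
\Delta_{st}p=\log\frac{p(x_s,x_t,z)\,p(x_s',x_t',z)}{p(x_s,x_t',z)\,p(x_s',x_t,z)},
$$
regarded as a function of $x_s<x_s'$, $x_t<x_t'$ and the remaining coordinates $z$.

**Definition 1.** The function $p$ is MTP₂ if $p(x)p(y)\le p(x\wedge y)p(x\vee y)$ for all $x,y$. A pair $\{s,t\}$ is *strict* for $p$ if $\Delta_{st}p>0$ everywhere.

We use two standard facts, both obtained by changing one coordinate at a time (see [10, 15]).

- The function $p$ is MTP₂ if and only if $\Delta_{st}p\ge0$ for all pairs.
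- Let $P$ be the disjoint union of $A$, $B$ and $S$. Then $\Delta_{st}p=0$ for all $s\in A$, $t\in B$ if and only if $p$ is a function of $x_{A\cup S}$ times a function of $x_{B\cup S}$. For a continuous density, this is conditional independence of the coordinates in $A$ and $B$ given those in $S$.

A distribution is *faithful* to a graph on $P$ if, for all disjoint $A,B,S\subset P$, this conditional independence holds exactly when $S$ separates $A$ from $B$.

**Definition 2.** Let $\mathbb R^n_<=\{x:x_1<\dots<x_n\}$. For a positive kernel $k$ on $\mathbb R^2$ and $x,y\in\mathbb R^n_<$, write $k[x,y]=\det(k(x_i,y_j))$. The kernel is TP₂ if $k[x,y]\ge0$ for $n=2$. It is *strictly totally positive* if $k[x,y]>0$ for all $n$ and all $x,y\in\mathbb R^n_<$.

### 2.2. Markov random fields

For a real random field $u$ on a topological space $T$, let $\mathcal F(S)=\sigma(u(s):s\in S)$.

**Definition 3.** The field $u$ is a Markov random field (MRF) of order 1 if $\mathcal F(\overline O)$ and $\mathcal F(T\setminus O)$ are conditionally independent given $\mathcal F(\partial O)$ for every open $O$.

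The definition in [5, 6] requires this for the larger germ $\sigma$-algebras of $\overline O$ and $T\setminus O$, and so implies ours. By the weak union rule for conditional independence,
$$
\mathcal F(O)\perp\mathcal F(T\setminus O)\mid\mathcal F(S)\qquad\text{if $O$ is open and }\partial O\subset S.\tag{1}
$$
On $\Gamma$ it suffices to check Definition 3 for sets with finite boundary. Indeed, a finite subset of $O$ lies in finitely many components of $O$, and their boundaries are finite subsets of $\partial O$.

**Definition 4.** The field $u$ is *nondegenerate* if $u(P)$ has a continuous, strictly positive density $p_P$ on $\mathbb R^P$ for every finite $P$. It is *bounded* if $\sup_{t\in D}|u(t)|<\infty$ almost surely for every countable $D$.

A Gaussian field is nondegenerate exactly when its covariance is strictly positive definite. Fields with values in an open interval can be treated after an increasing diffeomorphism onto $\mathbb R$. For a nondegenerate field and $P'\subset P$,
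$$
\int p_P\,dx_{P\setminus P'}\le p_{P'}\quad\text{everywhere},\tag{2}
$$
by Fatou's lemma, since equality holds almost everywhere.

A *segment* $J=[a,b]$ is a closed subinterval of an edge whose endpoints are distinct points of $\Gamma$. For any finite $P\subset\Gamma$, let $\Gamma_P$ be the graph on $P$ in which $s$ and $t$ are neighbors if some path in $\Gamma$ joins them and avoids $P\setminus\{s,t\}$. We call $P$ *admissible* if it contains the vertices and cuts $\Gamma$ into segments, no two of which have the same pair of endpoints. These segments are then the edges of $\Gamma_P$. Every finite set is contained in an admissible one.

## 3. The link with graphical models

**Theorem 1.** *Let $u$ be a nondegenerate MRF of order 1 on a compact metric graph $\Gamma$. The following are equivalent.*

*(i) The field $u$ has a modification with continuous sample paths.*

*(ii) The field $u$ is bounded and continuous in probability, and $p_P$ is MTP₂ for every finite $P\subset\Gamma$.*

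*(iii) The field $u$ is bounded and continuous in probability, and each segment $J$ carries a continuous, strictly totally positive kernel $k_J$ such that, for every admissible $P$,*
$$
p_P(x)=\prod_{s\in P}\varphi_{P,s}(x_s)\prod_{J=[a,b]}k_J(x_a,x_b).\tag{3}
$$
*Here the second product runs over the edges of $\Gamma_P$, and the $\varphi_{P,s}$ are positive and continuous.*

**Corollary 1.** *Let $u$ be a nondegenerate MRF of order 1 on $\Gamma$ with continuous paths. For every finite $P$, the neighbors in $\Gamma_P$ form strict pairs for $p_P$, and $\Delta_{st}p_P=0$ for all other pairs. For disjoint finite sets $A,B,S\subset\Gamma$,*
$$
u(A)\perp u(B)\mid u(S)\iff\text{every path in $\Gamma$ from $A$ to $B$ meets }S.
$$
*In particular, $u(P)$ is faithful to $\Gamma_P$.*

Strictness says more than faithfulness: two locations that $S$ does not separate are positively dependent given *every* value of $u(S)$. The Gaussian fields of [6] satisfy (i), see Remark 1.

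We now turn to general index spaces. Let $u$ be a centered Gaussian field with covariance $r$. Its Cameron–Martin space $\mathcal H$ is the Hilbert space of functions with reproducing kernel $r$. For any $S\subset T$, let $r_S$ be the conditional covariance given $\mathcal F(S)$. Let $Z(S)=\{t:r_S(t,t)=0\}$ be the set on which $u$ is determined by $u(S)$.

**Theorem 2.** *Let $u$ be a centered Gaussian field with continuous covariance $r$ on a topological space $T$.*

*(a) If $u$ is an MRF of order 1, then*
$$
|f|\in\mathcal H\quad\text{and}\quad\big\||f|\big\|=\|f\|\qquad\text{for all }f\in\mathcal H.\tag{4}
$$
*Moreover, $r_S\ge0$ for every $S\subset T$. For $s,t\notin Z(S)$, we have $r_S(s,t)=0$ if and only if $T\setminus Z(S)$ is the union of two disjoint open sets, one containing $s$ and the other $t$.*

*(b) If $T$ is compact and $r$ is strictly positive definite, then (4) implies that $u$ is an MRF of order 1.*

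Suppose in (a) that $r$ is strictly positive definite. For $s\neq t$, the $(s,t)$ entry of the precision matrix of $u(P)$ has the sign of $-r_{P\setminus\{s,t\}}(s,t)$, so $u(P)$ is MTP₂ for every finite $P$. Also $Z(S)=S$ for finite $S$, so conditional independence coincides with topological separation. Part (b) supplies examples that are not metric graphs, such as the field with $\|f\|^2=\mathcal E(f,f)+\int f^2dm$, where $\mathcal E$ and $m$ are the standard energy and measure on the Sierpiński gasket [16].

**Corollary 2.** *Let $u$ be a centered Gaussian MRF of order 1 on a compact connected metric space $T$, with continuous, strictly positive definite covariance. Fix $t_0\in T$ and a finite Borel measure $m$ of full support. Then $e=r(\cdot,t_0)$ is positive, and the Cameron–Martin inner product of $u/e$ is a regular local Dirichlet form on $L^2(T,m)$. Thus $u$ is a deterministic function times a Gaussian free field.*

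## 4. Auxiliary results and the proofs of Theorems 1 and 2

The proof of Theorem 1 uses five lemmata. The first reduces the problem to Markov processes on an interval.

**Lemma 1.** *Let $u$ be a nondegenerate MRF of order 1 on $\Gamma$. For each segment $J=[a,b]$ there is a probability measure $\mathbb Q_J$, equivalent to $\mathbb P$, under which $(u(t))_{t\in J}$ is a nondegenerate Markov process. Let $k_{s,t}$ be the density of $(u(s),u(t))$ under $\mathbb Q_J$. Then (3) holds with $k_J=k_{a,b}$. If every $p_P$ is MTP₂, then every $k_{s,t}$ is TP₂.*

*Proof.* Let $F$ be finite, let $[s,t]$ be a segment with $F\cap[s,t]=\{s,t\}$, and let $c\in(s,t)$. The Markov property for the open set $(s,t)$ gives
$$
p_{F\cup\{c\}}=p_F\;p_{\{s,c,t\}}/p_{\{s,t\}},\tag{5}
$$
and this holds everywhere by continuity.

Call a finite $F\subset J$ a *grid* if it contains $a$, $b$ and at least one other point. By (5), adding a point to a grid does not change $\Delta_{ab}p_F$. Hence, for distinct $c,c'\in(a,b)$,
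$$
\Delta_{ab}p_{\{a,c,b\}}=\Delta_{ab}p_{\{a,c,c',b\}}=\Delta_{ab}p_{\{a,c',b\}}.
$$
This function therefore depends on neither $x_c$ nor $x_{c'}$. So $\Delta_{ab}p_F=\Delta_{ab}\gamma$ for all grids $F$, where $\gamma(x_a,x_b)=p_{\{a,c,b\}}(x_a,0,x_b)$ for one fixed $c$.

Choose a positive continuous $\varphi$ such that $W(x,y)=\varphi(x)\varphi(y)/\gamma(x,y)$ vanishes at infinity and $\mathbb EW(u(a),u(b))=1$. A suitable multiple of
$$
e^{-|x|}\big/\max\big\{1,\ \max\nolimits_{[-|x|,|x|]^2}1/\gamma\big\}
$$
will do. Set $d\mathbb Q_J=W(u(a),u(b))\,d\mathbb P$.

For finite $F\subset J$, a positive density $q_F$ of $u(F)$ under $\mathbb Q_J$ is obtained by integrating $Wp_{F\cup\{a,b\}}$ over the coordinates in $\{a,b\}\setminus F$. Restricting these coordinates to $[-R,R]$ gives a continuous function. By (2), it differs from $q_F$ by at most $p_F$ times the supremum of $W$ outside $[-R,R]^2$. Thus $q_F$ is a locally uniform limit of continuous functions, and is continuous.

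Let $s,t$ be nonconsecutive points of a grid $F$. If $\{s,t\}=\{a,b\}$, then $\Delta_{st}q_F=0$ by the choice of $W$. Otherwise one of them is interior to $J$, and (5), with that point as $c$, gives $\Delta_{st}q_F=\Delta_{st}p_F=0$. So $q_F$ factorizes at each interior point of $F$, and the process is Markov under $\mathbb Q_J$.

Now let $P$ be admissible, let $J=[a,b]$ be an edge of $\Gamma_P$, and let $c\in(a,b)$. Since $p_{\{a,c,b\}}/p_{\{a,b\}}=q_{\{a,c,b\}}/k_J$, equation (5) gives
$$
\Delta_{ab}p_{P\cup\{c\}}=\Delta_{ab}p_P-\Delta_{ab}k_J.
$$
The left side vanishes by (1), because $a$ and $b$ are not neighbors in $\Gamma_{P\cup\{c\}}$. Likewise $\Delta_{st}p_P=0$ if $s,t$ are not neighbors in $\Gamma_P$. Hence every $\Delta_{st}$ of $p_P/\prod_Jk_J$ vanishes, which proves (3).

Finally, suppose that all $p_P$ are MTP₂. The kernel $k_{a,b}$ is TP₂ by (3), since $J$ is an edge of $\Gamma_P$ for some admissible $P$. For any other $s<t$ in $J$, take the grid $F=\{a,s,t,b\}$. Then $\Delta_{st}k_{s,t}=\Delta_{st}q_F=\Delta_{st}p_F\ge0$. ∎

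In Lemmata 2–4, $X$ is a nondegenerate Markov process on $[0,1]$, with one-point densities $q_t$ and two-point densities $k_{s,t}$, $s<t$. Only the Markov property at fixed times is assumed.

**Lemma 2.** *If $X$ has continuous paths, then $k_{s,t}[x,y]\ge0$ for all $n$ and all $x,y\in\mathbb R^n_<$.*

*Proof.* We may take $s=0$ and $t=1$. Let $\mathbf X=(X^1,\dots,X^n)$ consist of independent copies of $X$, with natural filtration $(\mathcal G_t)$. Let $C\subset\mathbb R^n$ be the closed set where two coordinates agree, and let $\tau$ be its hitting time by $\mathbf X$, with $\tau=\infty$ if it is not hit. By path continuity, $\{\tau\le t\}\in\mathcal G_t$.

Take nonnegative $f_1,\dots,f_n\in C_c(\mathbb R)$ supported in disjoint intervals listed from left to right, and $g_1,\dots,g_n$ of the same kind. Put
$$
h^j_t(x)=\frac1{q_t(x)}\int k_{t,1}(x,y)g_j(y)\,dy\quad(t<1),\qquad h^j_1=g_j,
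$$
and $\Phi_t(x)=\det(h^j_t(x_i))$. For each $t$, the function $\Phi_t$ is continuous and vanishes on $C$. The process $M_t=\Phi_t(\mathbf X_t)$ is a bounded martingale. With $Y=\prod_if_i(X_0^i)$,
$$
\det\big(\mathbb E[f_i(X_0)g_j(X_1)]\big)=\mathbb E[YM_1].\tag{6}
$$
If $\tau=\infty$ and $Y>0$, the copies remain ordered, so $M_1=\prod_ig_i(X_1^i)\ge0$. We show that $\mathbb E[YM_1;\tau\le1]=0$.

For positive integers $m,l$, let $T_{m,l}$ be the set of $t$ such that
$$
|\Phi_t(x)|\le1/m\quad\text{whenever }|x|\le m\text{ and }\operatorname{dist}(x,C)\le1/l.
$$
By uniform continuity of $\Phi_t$ on compact sets, $\bigcup_lT_{m,l}=[0,1]$ for each $m$. Let $D_{m,l}$ consist of a countable dense subset of $T_{m,l}$, together with the countably many points of $T_{m,l}$ that are isolated from the right in $T_{m,l}$. Every point of $T_{m,l}\setminus D_{m,l}$ is then a decreasing limit of points of $D_{m,l}$. No measurability of $T_{m,l}$ is needed. Let $D$ be the union of all $D_{m,l}$ and the rationals in $[0,1]$.

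By Doob's upcrossing inequality, almost surely $M$ has a right limit along the countable set $D$ at every point of $[0,1)$. Fix such an outcome with $\tau\le1$. If $\tau\in D$, then $M_\tau=0$. If $\tau\notin D$, take $m>\sup_t|\mathbf X_t|$, choose $l$ with $\tau\in T_{m,l}$, and take $t_j\downarrow\tau$ in $D_{m,l}$. Since $\mathbf X_{t_j}\to\mathbf X_\tau\in C$, we have $|M_{t_j}|\le1/m$ for large $j$. As $m$ can be arbitrarily large, the right limit of $M$ at $\tau$ along $D$ is zero.

Let $D_j\uparrow D$ be finite sets containing $1$, and put $\tau_j=\min\{t\in D_j:t\ge\tau\}$ on $\{\tau\le1\}$. In both cases above, $M_{\tau_j}\to0$. Optional stopping on $D_j$ and bounded convergence give
$$
\mathbb E[YM_1;\tau\le1]=\mathbb E[YM_{\tau_j};\tau\le1]\to0.
$$
Thus (6) is nonnegative. Letting $f_i$ and $g_j$ approximate point masses at $x_i$ and $y_j$ finishes the proof. ∎

Write $\Lambda_{s,t}(A,B)=\mathbb P(X_s\in A,X_t\in B)$. If $X$ is continuous in probability and $A,B$ are disjoint nonempty open intervals, then
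$$
\lim_{\delta\to0}\ \sup_{0<t-s\le\delta}\Lambda_{s,t}(A,B)=0,\qquad
\lim_{\delta\to0}\ \inf_{0<t-s\le\delta}\Lambda_{s,t}(A,A)>0.\tag{7}
$$
This follows from compactness of $[0,1]$: if $s_j,t_j\to t$, then $(X_{s_j},X_{t_j})\to(X_t,X_t)$ in probability, and $X_t$ has a positive density.

**Lemma 3.** *If $X$ has continuous paths, then $k_{0,1}$ is strictly totally positive.*

*Proof.* Call $x,y\in\mathbb R^n_<$ *close* if $\max(x_i,y_i)<\min(x_{i+1},y_{i+1})$ for all $i<n$. We first show that, for close $x,y$, there is $\delta>0$ such that $k_{s,t}[x,y]>0$ whenever $0<t-s\le\delta$.

Write $k=k_{s,t}$ and
$$
\kappa_i=\frac{k(x_i,y_{i+1})\,k(x_{i+1},y_i)}{k(x_i,y_i)\,k(x_{i+1},y_{i+1})}.
$$
Choose disjoint open intervals $A<B$ between $\max(x_i,y_i)$ and $\min(x_{i+1},y_{i+1})$. The mixed difference of $\log k$ is additive over rectangles, and is nonnegative by Lemma 2. Hence
$$
k(\xi,\eta')k(\xi',\eta)\ge\kappa_i\,k(\xi,\eta)k(\xi',\eta')\qquad(\xi,\eta\in A,\ \ \xi',\eta'\in B).
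$$
Integration gives
$$
\kappa_i\le\frac{\Lambda_{s,t}(A,B)\Lambda_{s,t}(B,A)}{\Lambda_{s,t}(A,A)\Lambda_{s,t}(B,B)}.
$$
By (7), all $\kappa_i$ are at most $1/n!$ once $t-s$ is small.

Any permutation $\sigma\ne\mathrm{id}$ can be sorted by repeatedly exchanging adjacent entries that are out of order. By TP₂, no exchange decreases $\prod_ik(x_i,y_{\sigma(i)})$, and the last one multiplies it by some $1/\kappa_i$. So each of the $n!-1$ nondiagonal terms of the determinant is, in absolute value, at most $1/n!$ times the diagonal term. This proves the claim.

The Chapman–Kolmogorov equation and the Cauchy–Binet formula give, for $s<c<t$,
$$
k_{s,t}[x,y]\ge\int_{\mathbb R^n_<}k_{s,c}[x,z]\,k_{c,t}[z,y]\prod_i\frac{dz_i}{q_c(z_i)}.\tag{8}
$$
Indeed, equality holds for almost all $(x,y)$, and Fatou's lemma applies because the integrand is continuous and nonnegative. In particular, the left side is positive if the integrand is positive at one point $z$.

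For arbitrary $x,y\in\mathbb R^n_<$, choose $x=z^0,\dots,z^N=y$ on the line from $x$ to $y$ so that consecutive points are close. Take a $\delta$ that works for all these pairs and for $(y,y)$. Divide $[0,1]$ into at least $N$ intervals of length at most $\delta$, and put $z^j=y$ for $j>N$. Repeated use of (8) gives $k_{0,1}[x,y]>0$. ∎

The next lemma provides the converse.

**Lemma 4.** *If $X$ is bounded and continuous in probability, and all $k_{s,t}$ are TP₂, then $X$ has a continuous modification.*

*Proof.* Let $D$ be the set of dyadic points of $[0,1]$, and let $U(\alpha,\beta)$ be the number of upcrossings of $[\alpha,\beta]$ by $X$ along $D$. We first show that $\mathbb EU(\alpha,\beta)<\infty$.

Let $\mu=(\alpha+\beta)/2$ and fix $t$. Put $h_t=1_{(\mu,\infty)}$ and
$$
h_s(x)=\int_\mu^\infty k_{s,t}(x,y)\,dy\Big/\int_{\mathbb R}k_{s,t}(x,y)\,dy,\qquad s<t.
$$
The integrals are finite by (2), and $h_s$ is nondecreasing by TP₂. Therefore
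$$
h_s(\alpha)\le\mathbb P(X_t>\mu\mid\alpha<X_s<\mu),\qquad h_s(\beta)\ge\mathbb P(X_t>\mu\mid\mu<X_s<\beta).
$$
By (7), there is $\delta>0$, independent of $t$, such that $h_s(\alpha)<1/3$ and $h_s(\beta)>2/3$ for $0\le t-s\le\delta$. Each upcrossing of $[\alpha,\beta]$ by $X$ within $[t-\delta,t]$ is thus an upcrossing of $[1/3,2/3]$ by the bounded martingale $h_s(X_s)$. Cut $[0,1]$ into finitely many intervals of length at most $\delta$. At most one upcrossing straddles each cut point, so Doob's inequality gives $\mathbb EU(\alpha,\beta)<\infty$.

It follows that almost surely $X$ has one-sided limits along $D$ everywhere. They are finite because $X$ is bounded.

To exclude jumps, take $\alpha<\alpha'<\beta'<\beta$, and put $A=(-\infty,\alpha)$, $B=(\alpha',\beta')$ and $C=(\beta,\infty)$. Integrating the TP₂ inequality gives
$$
\Lambda_{s,t}(A,C)\,\Lambda_{s,t}(B,B)\le\Lambda_{s,t}(A,B)\,\Lambda_{s,t}(B,C).
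$$
Let $N_j$ count the steps of the partition of mesh $2^{-j}$ on which $X$ passes from $A$ to $C$. The number of steps from $A$ to $B$ is at most $U(\alpha,\alpha')$. Summing over the steps and using (7), we get
$$
\mathbb EN_j\le\mathbb EU(\alpha,\alpha')\sup_{t-s=2^{-j}}\frac{\Lambda_{s,t}(B,C)}{\Lambda_{s,t}(B,B)}\longrightarrow0.
$$
If $X_{t-}<\alpha<\beta<X_{t+}$ for some $t\notin D$, then $N_j\ge1$ for all large $j$. By Fatou's lemma, this has probability zero. Let $\alpha,\beta$ range over the rationals and apply the same argument to $-X$. Then almost surely $X_{t-}=X_{t+}$ for all $t\notin D$.

At the countably many $t\in D$, the one-sided limits equal $X_t$ almost surely, by continuity in probability. So $X|_D$ extends to a continuous process. Continuity in probability shows that the extension is a modification of $X$. ∎

Marginals of MTP₂ densities are MTP₂ [15]. We need a version of this fact that keeps track of strict pairs.

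**Lemma 5.** *Let $u$ be nondegenerate, let $p_P$ be MTP₂, and let $c\in P$. Then $p_{P\setminus\{c\}}$ is MTP₂. A pair $\{s,t\}\subset P\setminus\{c\}$ is strict for it if either $\{s,t\}$, or both $\{s,c\}$ and $\{c,t\}$, are strict for $p_P$.*

*Proof.* Write $p_P=p(z,w)$, with $w$ the coordinate at $c$, and $\bar p=p_{P\setminus\{c\}}$. For $z^-\le z\le z^+$, the MTP₂ inequality, applied separately for $w\ge0$ and $w\le0$, gives
$$
\frac{p(z,w)}{p(z,0)}\le\frac{p(z^+,w)}{p(z^+,0)}+\frac{p(z^-,w)}{p(z^-,0)}.
$$
The right side is integrable in $w$ by (2). So $\int p(z,w)\,dw$ is continuous, and equals $\bar p(z)$ everywhere.

Fix all coordinates except those at $s,t,c$, which we call $x,y,w$. For $x<x'$ and $y<y'$, put
$$
R_y(w)=\frac{p(x',y,w)}{p(x,y,w)},\qquad\nu_y(dw)=\frac{p(x,y,w)}{\bar p(x,y)}\,dw,\qquad L=\frac{d\nu_{y'}}{d\nu_y}.
$$
By MTP₂, $R_{y'}\ge R_y$, and both $R_y$ and $L$ are nondecreasing. Chebyshev's association inequality now gives
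$$
\frac{\bar p(x',y')}{\bar p(x,y')}=\int R_{y'}L\,d\nu_y\ge\int R_yL\,d\nu_y\ge\int R_y\,d\nu_y=\frac{\bar p(x',y)}{\bar p(x,y)}.
$$
The first inequality is strict if $\{s,t\}$ is strict. The second is strict if $\{s,c\}$ and $\{c,t\}$ are strict, since $R_y$ and $L$ are then strictly increasing. ∎

*Proof of Theorem 1.* Boundedness, continuity in probability and the existence of a continuous modification are unaffected by an equivalent change of measure.

If (i) holds, then $u$ is bounded and continuous in probability, and Lemmata 1 and 3 give (iii).

If (iii) holds, then $p_P$ is MTP₂ for admissible $P$ by (3), and for all finite $P$ by Lemma 5. This is (ii).

If (ii) holds, Lemmata 1 and 4 give a continuous modification on each edge of $\Gamma_P$, for one admissible $P$. These modifications agree almost surely at the points of $P$, which gives (i). ∎

*Proof of Corollary 1.* Suppose that every path from $A$ to $B$ meets $S$. Apply (1) to the union of the components of $\Gamma\setminus S$ that meet $A$. This gives $u(A)\perp u(B)\mid u(S)$, and in particular $\Delta_{st}p_P=0$ for non-neighbors.

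For admissible $P$, neighbors are strict by (3). If $s,t$ are neighbors in $\Gamma_{P\setminus\{c\}}$, then in $\Gamma_P$ they are either neighbors of each other or both neighbors of $c$. Removing points one at a time and using Lemma 5, we find that neighbors are strict for every finite $P$.

Finally, suppose that a path from $s\in A$ to $t\in B$ avoids $S$. Then $s,t$ are neighbors in $\Gamma_{S\cup\{s,t\}}$, so $u(s)$ and $u(t)$ are dependent given $u(S)$. ∎

**Remark 1.** Let $u$ be a centered Gaussian MRF of order 1 with continuous, strictly positive definite covariance. In Lemma 1 we may take $\varphi(x)\propto e^{-Kx^2}$ with $K$ large. The Markov process on $J$ is then Gaussian, with a continuous covariance $v$. By the classical representation of such processes [8], it has the law of $f(t)B_{g(t)}$, where $B$ is Brownian motion, $f=v(a,\cdot)>0$ and $g(t)=v(t,t)/f(t)^2$. Hence (i) holds.

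*Proof of Theorem 2.* The functions in $\mathcal H$ are continuous because $r$ is. Let $\mathcal H(S)$ be the closed span of $\{r(\cdot,s):s\in S\}$. Its orthogonal complement is $N(S)=\{f\in\mathcal H:f|_S=0\}$, which has reproducing kernel $r_S$.

By Gaussianity, the Markov property for $O$ says that $\mathcal H(\overline O)\ominus\mathcal H(\partial O)$ and $\mathcal H(T\setminus O)\ominus\mathcal H(\partial O)$ are orthogonal. The sum of these spaces is dense in $N(\partial O)$, and their orthogonal complements in $N(\partial O)$ are $N(\overline O)$ and $N(T\setminus O)$. So the Markov property for $O$ is equivalent to the orthogonal decomposition
$$
N(\partial O)=N(T\setminus O)\oplus N(\overline O).\tag{9}
$$

(a) Given $f\in\mathcal H$, take $O=\{f>0\}$. Then $f\in N(\partial O)$, and its two components in (9) must be $f^+$ and $-f^-$. Hence $f^+$ and $f^-$ belong to $\mathcal H$ and are orthogonal, which is (4).

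For $g=r_S(\cdot,s)$ we have $g^-\in N(S)$, so
$$
0\le g^-(s)=\langle g,g^-\rangle=-\|g^-\|^2.
$$
Thus $r_S\ge0$ for every $S$. Applying this to $S\cup\{c\}$, with $c\notin Z(S)$, gives
$$
r_S(s,t)\ge r_S(s,c)\,r_S(c,t)/r_S(c,c).
$$
So $r_S(s,t)>0$ defines an equivalence relation on $T\setminus Z(S)$, and its classes $\{r_S(\cdot,s)>0\}$ are open. If $r_S(s,t)=0$, the class of $s$ and the union of the other classes are the required open sets.

Conversely, let $T\setminus Z(S)$ be the disjoint union of open sets $O\ni s$ and $O'\ni t$. Then $\partial O\subset Z(S)$, so $r_{Z(S)}(s,t)=0$ by (1). Since $N(Z(S))=N(S)$, this means that $r_S(s,t)=0$.

(b) By (4), $\mathcal H$ is a vector sublattice of $C(T)$. By strict positive definiteness, its elements take any prescribed values at any two points. So $T$ is Hausdorff, and $\mathcal H$ is dense in $C(T)$ by the lattice form of the Stone–Weierstrass theorem. If $g,h\in\mathcal H$ and $gh=0$, then $|g+h|=|g-h|$, so $g\perp h$ by (4). To prove (9), it therefore suffices to show that $f1_O\in\mathcal H$ for every nonnegative $f\in N(\partial O)$.

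Choose $h\in\mathcal H$ with $h\ge1$, and let $f_\varepsilon=(f-\varepsilon h)^+$. This function vanishes outside $\{f\ge\varepsilon\}$, which is the disjoint union of the compact sets
$$
K_1=\{f\ge\varepsilon\}\cap\overline O\subset O,\qquad K_2=\{f\ge\varepsilon\}\setminus O.
$$
By Urysohn's lemma and density, some $g\in\mathcal H$ satisfies $g>\max f$ on $K_1$ and $g<0$ on $K_2$. Then $f_\varepsilon1_O=f_\varepsilon\wedge g^+\in\mathcal H$. By the orthogonality just shown,
$$
\|f_\varepsilon1_O\|\le\|f_\varepsilon\|\le\|f-\varepsilon h\|.
$$
As $\varepsilon\to0$, the functions $f_\varepsilon1_O$ stay bounded in $\mathcal H$ and converge pointwise to $f1_O$. Weak compactness gives $f1_O\in\mathcal H$. ∎

*Proof of Corollary 2.* Theorem 2(a) with $S=\emptyset$ gives $e>0$. The Cameron–Martin space of $u/e$ consists of the functions $f/e$, $f\in\mathcal H$, with norm $\|f\|$. It is dense in $C(T)$, as in the proof of (b), and it embeds continuously in $C(T)$. So the form is closed and regular. It is local because functions with zero product are orthogonal.

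For $f\in\mathcal H$, let $g=(f-e)^+$. Then $\langle f,g\rangle=\langle f-e,g\rangle+\langle e,g\rangle=\|g\|^2+g(t_0)$, and so
$$
\|f\wedge e\|^2=\|f-g\|^2=\|f\|^2-\|g\|^2-2g(t_0)\le\|f\|^2.
$$
Also $\|f^+\|\le\|f\|$. Truncating $f/e$ to $[0,1]$ therefore does not increase its norm, which is the defining property of a Dirichlet form. ∎

## 5. Examples and consequences

### 5.1. Non-Gaussian fields

Give each edge $e$ its own diffusion $dX=b_e(X)\,dt+\sigma_e(X)\,dB$. Assume that the coefficients are smooth, that they and their derivatives are bounded, and that $\inf\sigma_e>0$. The transition densities $p_t^e$ are then positive, continuous and bounded for each $t>0$. Draw the vertex values from a density proportional to
$$
\prod_v\varphi_v(x_v)\prod_{e=(a,b)}p^e_{\ell_e}(x_a,x_b),
$$
where $\ell_e$ is the edge length and each $\varphi_v$ is positive, continuous and integrable. Fill in the edges with conditionally independent diffusion bridges. The density keeps this product form under subdivision, so the field is an MRF of order 1. It is nondegenerate by dominated convergence, and Theorem 1 and Corollary 1 apply.

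Two further examples show that the continuity assumptions are needed.

*Mean-square continuity is not enough.* On $[0,1]$, let $X_t=\xi+B_t+N_t$ be the sum of a standard normal variable, a Brownian motion and a Poisson process, all independent. This is a bounded, nondegenerate Markov process with continuous mean and covariance. It has no continuous modification, so by Theorem 1 some $p_P$ is not MTP₂.

*Continuity of the densities cannot be dropped.* We hide a state in the position, in the spirit of [2]. Partition $\mathbb R$ into Borel sets $E_0,E_1$, each meeting every open interval in positive measure. Let $m_i$ be the standard normal law conditioned on $E_i$. The diffusion in natural scale with speed measure $m_i$ has transition laws equivalent to $m_i$ [11].

Let $Y$ be a stationary chain on $\{0,1\}$ that switches at rate $\lambda>0$. Start $X$ from $m_{Y_0}$ and let it move as diffusion number $Y_t$. At each fixed time, $X_t$ determines $Y_t$ almost surely. So $X$ is a Markov process with continuous paths, and its finite-dimensional laws are equivalent to Lebesgue measure.

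Let $E_i^-$ and $E_i^+$ be the intersections of $E_i$ with the negative and positive half-lines. TP₂ would imply
$$
\Lambda_{0,1}(E_0^-,E_1^-)\,\Lambda_{0,1}(E_1^+,E_0^+)\ge\Lambda_{0,1}(E_0^-,E_0^+)\,\Lambda_{0,1}(E_1^+,E_1^-).
$$
As $\lambda\to0$, the left side tends to zero and the right side has a positive limit. So TP₂ fails for small $\lambda$.

### 5.2. Failure of faithfulness at order 2

A mean-square differentiable field is Markov of order 2 if, for every open $O$, the germ $\sigma$-algebras of $\overline O$ and $\Gamma\setminus O$ are conditionally independent given the values of $U=(u,u')$ on $\partial O$. It is suggested in [6, Section 6] that faithfulness should extend to $U$. In general it does not.

**Proposition 1.** *Let $\Gamma$ be the circle obtained by identifying the ends of $[-2\pi,\pi]$. There is a Gaussian MRF of order 2 on $\Gamma$ with the following properties. For every finite $P\supset\{-\pi,0,\pi\}$, the vector $U(P)$ is nonsingular and its pairwise independence graph is the cycle $\Gamma_P$. Nevertheless, $U(0)$ and $U(\pi)$ are independent.*

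*Proof.* Let $w=\sinh2\pi$ on $(-2\pi,0)$ and $w=\sinh\pi$ on $(0,\pi)$. Let $u$ have as Cameron–Martin space the periodic Sobolev space $H^2(\Gamma)$, with inner product
$$
\langle f,g\rangle=\int w\,(f''g''+4fg).
$$
This space embeds continuously in $C^{1,1/2}$, so $u$ is continuously differentiable in mean square. Values and derivatives can be prescribed freely at finitely many points, so $U(P)$ is nonsingular.

For closed $F$, let $N_2(F)=\{f:f=f'=0\text{ on }F\}$. Functions that vanish near $F$ are dense in $N_2(F)$, so the germ $\sigma$-algebra of $F$ is generated by $U(F)$, up to null sets. If $f\in N_2(\partial O)$, then $f1_O$ is the orthogonal sum of the restrictions of $f$ to the components of $O$, each of which lies in $H^2(\Gamma)$. Thus (9) holds with $N_2$ in place of $N$, and $u$ is Markov of order 2.

Let $s<t$ be neighbors in $\Gamma_P$. The $(s,t)$ block of the precision matrix is the bilinear form $\langle g,h\rangle$, where $g$ and $h$ are minimal-norm interpolants of data on $P$ that vanish except at $s$ and at $t$, respectively. Their supports overlap only in $[s,t]$. There $h''''+4h=0$ and $h(s)=h'(s)=0$, so
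$$
\langle g,h\rangle=w|_{(s,t)}\,\big(h'''(s+)g(s)-h''(s+)g'(s)\big).
$$
For nonzero data at $t$, uniqueness for the differential equation shows that $h''(s+)$ and $h'''(s+)$ are not both zero. So this block is nonzero. The blocks of non-neighbors vanish by the Markov property.

Now consider
$$
z_1(x)=\cosh x\sin x-\sinh x\cos x,\qquad z_2(x)=\sinh x\sin x.
$$
Both solve $z''''+4z=0$ with $z(0)=z'(0)=0$. Put $f_i=z_i/w$. At both ends $-2\pi$ and $\pi$, we have $(f_1,f_1')=(1,0)$ and $(f_2,f_2')=(0,-1)$. Hence $f_i\in H^2(\Gamma)$, and for every $g\in H^2(\Gamma)$,
$$
\langle f_i,g\rangle=\int_{-2\pi}^{\pi}(z_i''g''+4z_ig)=\big[z_i''g'-z_i'''g\big]_{-2\pi}^{\pi}.
$$
The right side is a linear combination of $g(\pi)$ and $g'(\pi)$. So $f_i(\cdot)=\operatorname{Cov}(u(\cdot),\xi_i)$, where $\xi_1,\xi_2$ are linear combinations of $u(\pi)$ and $u'(\pi)$. They are linearly independent because $f_1,f_2$ are. Since $f_i(0)=f_i'(0)=0$, both are uncorrelated with $U(0)$. Therefore $U(\pi)$ is independent of $U(0)$. ∎

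### 5.3. Isotropic models

In this subsection $\Gamma$ is neither a tree nor a cycle. It then has a vertex $v$ of degree $d\ge3$ that lies on a cycle.

With Corollary 1, the four-point argument of [6] applies without Gaussianity. Take four closely and equally spaced points $s_1,v,s_2,s_3$ along a path, with $s_1$ off the cycle and $s_2,s_3$ on it. The first and third points do not separate the second from the fourth. For four points with the same geodesic distances inside an edge, they do. Hence no continuous nondegenerate MRF of order 1 on $\Gamma$ has finite-dimensional laws that depend only on geodesic distances.

For the resistance metric $d_R$, the effective resistance between two points [1, 4], the Gaussian result of [6] needs a homogeneity condition. The remaining cases are conjectured there, and the next result proves the conjecture.

**Proposition 2.** *If $\Gamma$ is neither a tree nor a cycle, no Gaussian MRF of order 1 on $\Gamma$ has a continuous, strictly positive definite covariance of the form $\rho(d_R(s,t))$.*

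*Proof.* Orient the edges, and let $\Pi$ be the orthogonal projection of $L^2(\Gamma)$ onto the divergence-free flows, which are constant on each edge. By Thomson's principle, $d_R(s,t)=\|\chi\|^2-\|\Pi\chi\|^2$, where $\chi$ is the unit flow along a simple path from $s$ to $t$.

Number the edge ends at $v$ from $1$ to $d$, with end $1$ on the cycle. Let $(x,j)$ be the point at small distance $x$ from $v$ on end $j$. The unit flow from $v$ to $(x,j)$ has projection $x\omega_j$, where $\omega_j$ represents the outflow along end $j$ as a functional on divergence-free flows. Thus $\sum_j\omega_j=0$ and $\theta:=\|\omega_1\|^2>0$. For $j\ne1$,
$$
\begin{aligned}
d_R\big((x,1),(y,1)\big)&=|x-y|-\theta(x-y)^2,\\
d_R\big((x,j),(y,1)\big)&=x+y-\|x\omega_j-y\omega_1\|^2=:z_j(x,y).
\end{aligned}
$$

Suppose that such a field exists, and center it. On end $1$ it is stationary, with covariance $c(h)=\rho(h-\theta h^2)$. By the Markov property, the conditional mean of $u(y)$ given the field outside $(y-h,y+h)$ is
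$$
a(h)\big(u(y-h)+u(y+h)\big),\qquad a(h)=\frac{c(h)}{c(0)+c(2h)},
$$
and $a(h)>0$ for small $h$. For each small $x\ge0$ and each $j\neq1$, the function $f(y)=\rho(z_j(x,y))$ therefore satisfies
$$
f(y)/a(h)=f(y-h)+f(y+h).
$$
Integrating against a smooth bump function in $h$ shows that $f$ is smooth for small $y>0$. Letting $h\to0$ gives $f''=\lambda f$, where $\lambda=\lim_{h\to0}(1/a(h)-2)/h^2$ does not depend on $x$ or $j$.

Taking $x=0$, we find that $\rho$ is smooth on some interval $(0,\varepsilon)$, where
$$
(1-4\theta z)\rho''(z)-2\theta\rho'(z)=\lambda\rho(z).\tag{10}
$$
For $x>0$, the equation $f''=\lambda f$ reads $(\partial_yz_j)^2\rho''(z_j)-2\theta\rho'(z_j)=\lambda\rho(z_j)$. Put $\beta_j=\langle\omega_1,\omega_j\rangle$. Subtracting (10) and expanding $(\partial_yz_j)^2-1+4\theta z_j$, we obtain
$$
\rho''(z_j(x,y))\,\Big[4x(\theta+\beta_j)+4x^2\big(\beta_j^2-\theta\|\omega_j\|^2\big)\Big]=0.
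$$

Since $\theta>0$, an affine solution of (10) must be constant, which strict positive definiteness excludes. So there is a small $y>0$ with $\rho''(z_j(0,y))\ne0$. By continuity, the bracket then vanishes for all small $x$, and $\beta_j=-\theta$ for every $j\ne1$. Hence
$$
0=\Big\langle\omega_1,\sum_j\omega_j\Big\rangle=(2-d)\,\theta,
$$
which contradicts $d\ge3$. ∎

## 6. Discussion

The link between Markov fields of order 1 and graphical models comes from continuity and the order of the real line. In Theorem 1, two continuous realizations cannot change order without meeting. In Theorem 2, a Cameron–Martin function cannot change sign without vanishing. At order 2, two realizations can meet with different derivatives, and Proposition 1 shows that faithfulness can then fail.

Three questions remain open here. The first is whether Theorems 1 and 2 have a common extension to non-Gaussian fields on spaces such as fractals, where the reduction in Lemma 1 is unavailable. The second is whether the densities in Theorem 1 may be allowed to vanish. The third is whether Whittle–Matérn fields of integer order at least 2 are faithful. Proposition 1 shows that a proof of this would have to use more than their Markov property.

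## References

[1] E. Anderes, J. Møller and J. G. Rasmussen. Isotropic covariance functions on graphs and their edges. *Ann. Statist.* 48 (2020), 2478–2503.

[2] M. Beiglböck, G. Lowther, G. Pammer and W. Schachermayer. Faking Brownian motion with continuous Markov martingales. *Finance Stoch.* 28 (2024).

[3] A. Beurling and J. Deny. Espaces de Dirichlet. I. Le cas élémentaire. *Acta Math.* 99 (1958), 203–224.

[4] D. Bolin and A. B. Simas. Whittle–Matérn metrics and isotropic Gaussian processes on compact metric graphs. arXiv:2610.35732.

[5] D. Bolin, A. B. Simas and J. Wallin. Markov properties of Gaussian random fields on compact metric graphs. arXiv:2304.03190.

[6] D. Bolin, A. B. Simas and J. Wallin. An explicit link between graphical models and Gaussian Markov random fields on metric graphs. arXiv:2501.03701.

[7] D. Bolin, A. B. Simas and J. Wallin. A bridge representation of Gaussian Whittle–Matérn fields on compact metric graphs. arXiv:2609.18375.

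[8] I. S. Borisov. On a criterion for Gaussian random processes to be Markovian. *Theory Probab. Appl.* 27 (1983), 863–865.

[9] E. B. Dynkin. Markov processes and random fields. *Bull. Amer. Math. Soc.* 3 (1980), 975–999.

[10] S. Fallat, S. Lauritzen, K. Sadeghi, C. Uhler, N. Wermuth and P. Zwiernik. Total positivity in Markov structures. *Ann. Statist.* 45 (2017), 1152–1184.

[11] K. Itô and H. P. McKean. *Diffusion Processes and Their Sample Paths.* Springer, 1965.

[12] B. Jamison. Reciprocal processes. *Z. Wahrsch. Verw. Gebiete* 30 (1974), 65–86.

[13] S. Karlin. Total positivity, absorption probabilities and applications. *Trans. Amer. Math. Soc.* 111 (1964), 33–107.

[14] S. Karlin and J. McGregor. Coincidence probabilities. *Pacific J. Math.* 9 (1959), 1141–1164.

[15] S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities. I. *J. Multivariate Anal.* 10 (1980), 467–498.

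[16] J. Kigami. *Analysis on Fractals.* Cambridge University Press, 2001.

[17] J. R. Kinney. Continuity properties of sample functions of Markov processes. *Trans. Amer. Math. Soc.* 74 (1953), 280–302.

[18] H. Künsch. Gaussian Markov random fields. *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* 26 (1979), 53–73.

[19] T. Ooi. Markov properties for Gaussian fields associated with Dirichlet forms. *Osaka J. Math.* 60 (2023), 579–595.

[20] M. Röckner. Generalized Markov fields and Dirichlet forms. *Acta Appl. Math.* 3 (1985), 285–311.
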